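\documentclass[authoryear,preprint,nopreprintline,3p,times,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{exam}{Example}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\zopt}{z_{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\begin{frontmatter}
\title{Near-linear time and almost fully polynomial approximation scheme for the chance-constrained binary knapsack problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the chance-constrained binary knapsack problem (CKP) with $n$ independent normal item weights. Kim and Lee gave a 1/2-approximation algorithm with running time $O(n^3\log n)$. The published approximation schemes either take $n^{\Omega(1/\epsilon)}$ time or may violate the chance constraint. We give a deterministic algorithm that finds a feasible $(1-\epsilon)$-approximate solution in time
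\[
O(n\log n)+n\cdot(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}.
\]
The dependence on $n$ is optimal for algebraic computation trees, for every fixed ratio above 1/2. The dependence on $\epsilon$ comes from a new bound for the parametric knapsack problem. If the constraint coefficients are positive integers with sum $W$, then the optimal value function has at most $W^{O((\log\log W)^2)}$ linear pieces, whereas the classical shortest path argument gives $W^{O(\log W)}$. We also obtain an exact algorithm for integer profits whose number of operations does not depend on the magnitudes of the means and variances.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

In the binary knapsack problem (BKP), one looks for a most profitable subset of the items $N=\{1,\ldots,n\}$ whose weight does not exceed a capacity $b$. Although it is NP-hard, the BKP can be approximated very efficiently. The fully polynomial-time approximation schemes (FPTAS) of \cite{ibarra1975} and \cite{lawler1979} find a $(1-\epsilon)$-approximate solution in time near-linear in $n$ and polynomial in $1/\epsilon$. This paper asks how much of this efficiency remains when the weights are random.

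In the chance-constrained binary knapsack problem (CKP), item $j$ has a profit $c_j>0$ and a random weight $\tilde a_j\sim\mathcal{N}(a_j,\sigma_j^2)$ with $a_j>0$. The weights are independent, and the selected items must fit with probability at least $\rho\geq 0.5$. Let $\Phi$ be the standard normal distribution function, and put $v_j=(\Phi^{-1}(\rho)\sigma_j)^2$. Writing $u(S)=\sum_{j\in S}u_j$ for a vector $u$, the problem reads
\begin{equation*}
\text{CKP:}\quad \zopt=\max\left\{c(S):\ a(S)+\sqrt{v(S)}\leq b,\ S\subseteq N\right\}.
\end{equation*}
We take $b$ and the numbers $c_j,a_j,v_j$ as the input, and we discard items that are infeasible on their own. Running times count arithmetic operations and comparisons. No square root is needed, since $S$ is feasible exactly when $a(S)\leq b$ and $v(S)\leq(b-a(S))^2$. Logarithms are to base 2.

Two earlier approximation algorithms return feasible solutions with a guaranteed ratio. \cite{goyal2010} gave a polynomial-time approximation scheme (PTAS), in which the exponent of $n$ grows with $1/\epsilon$. \cite{kim2024} solved a non-convex relaxation of the CKP in $O(n^3\log n)$ time and rounded its solution to a 1/2-approximate solution. Their theorem is the starting point of our work.

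Other schemes relax the constraint. The scheme of \cite{shabtai2018} is fully polynomial, but its solution is feasible only for a slightly relaxed instance. For more general distributions, \cite{bhalgat2011} relax both the capacity and the probability, and \cite{de2018} relaxes the probability. Among exact methods, \cite{ryu2021} gave a pseudo-polynomial time algorithm for instances with integer data. \cite{yang2018} solve a sequence of BKPs whose weights combine means and variances, without a bound on the length of this sequence.

Combining means and variances linearly is a standard way to treat such problems, and its cost is governed by the number of solutions that become optimal as the combination varies. For shortest paths in a graph with $m$ nodes, this number is at most $m^{O(\log m)}$ \citep{gusfield1980}, and the bound is attained \citep{carstensen1983}. \cite{nikolova2006} used it to solve shortest path problems with normal edge lengths. Applying their approach to the dynamic programming graph of the BKP with rounded profits gives an approximation scheme for the CKP with running time $(n/\epsilon)^{O(\log n)}$. Even if the number of items is first reduced to a polynomial in $1/\epsilon$, this bound leaves a factor $(1/\epsilon)^{O(\log(1/\epsilon))}$. An FPTAS is known for the BKP with parametric weights and a fixed capacity \citep{holzhauser2017}, but in the CKP the capacity depends nonlinearly on the parameter.

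We show that knapsack problems have far fewer parametric optima than shortest path problems, and we turn this into an approximation scheme. Our contributions are the following.
\begin{itemize}
\item A parametric knapsack problem whose constraint coefficients are positive integers with sum $W$ has at most $W^{O((\log\log W)^2)}$ optimal solutions, counted over all parameter values and right-hand sides with ties broken consistently (Theorem \ref{thm:count}).
\item A feasible $(1-\epsilon)$-approximate solution for the CKP can be found deterministically in time $O(n\log n)+n\cdot(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}$ (Theorem \ref{thm:main}). For every fixed $\epsilon<1/2$, this improves both the ratio and the running time of \cite{kim2024}. We know of no earlier published scheme for the CKP that keeps the constraint and has an exponent of $n$ independent of $\epsilon$. An exact algorithm for integer profits follows (Theorem \ref{thm:exact}).
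\item Every ratio above 1/2 requires $\Omega(n\log n)$ operations in the algebraic computation tree model (Theorem \ref{thm:lower}). In this model, the complexity of approximating the CKP is therefore $\Theta(n\log n)$ for every fixed ratio strictly between 1/2 and 1.
\end{itemize}

Section \ref{sec:reform} relates the CKP to the parametric knapsack problem, and Section \ref{sec:count} bounds the number of optimal solutions of the latter. Section \ref{sec:scheme} presents the approximation scheme and the lower bound. Section \ref{sec:con} concludes.

\section{Parametric reformulation of the CKP}\label{sec:reform}

For a real parameter $\lambda$, let $w_\lambda=a+\lambda v$. We call $w_\lambda(S)$ the \textit{weight} of $S$ at $\lambda$. The next proposition is the usual tangent argument, which \cite{kim2024} apply to their relaxation.

\begin{prop}\label{prop:tangent}
For every feasible set $S^\star$, there exists $\lambda^\star>0$ such that every $S\subseteq N$ with $w_{\lambda^\star}(S)\leq w_{\lambda^\star}(S^\star)$ is feasible.
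\end{prop}
\begin{proof}
If $v(S^\star)>0$, let $\lambda^\star=1/(2\sqrt{v(S^\star)})$. Since $\sqrt{y}\leq\lambda^\star y+1/(4\lambda^\star)$ for all $y\geq0$,
\[
a(S)+\sqrt{v(S)}\leq w_{\lambda^\star}(S)+\frac{1}{4\lambda^\star}\leq w_{\lambda^\star}(S^\star)+\frac{1}{4\lambda^\star}=a(S^\star)+\sqrt{v(S^\star)}\leq b.
\]
If $v(S^\star)=0$, choose $\lambda^\star>0$ so that $\lambda^\star v_j>b$ whenever $v_j>0$. Then $w_{\lambda^\star}(S)\leq a(S^\star)\leq b$ forces $v(S)=0$ and $a(S)\leq b$.
\end{proof}

Now give each item a positive integer \textit{label} $g_j$, which will later be its rounded profit. Let $W\geq4$ be an integer with $g(N)\leq W$, so that $n\leq W$. The \textit{parametric knapsack problem} is
\[
\text{PKP}(\lambda,t):\quad \min\{w_\lambda(S):\ g(S)=t,\ S\subseteq N\}.
\]
By Proposition \ref{prop:tangent}, an optimal solution of PKP$(\lambda^\star,g(S^\star))$ is feasible for the CKP and has the same label sum as $S^\star$. The value $\lambda^\star$ is unknown, and an approximation of it does not suffice when $S^\star$ has no slack. We will therefore solve the PKP for all $\lambda$. From here to the end of Section \ref{sec:count}, $a$ and $v$ may be arbitrary real vectors.

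We first fix a rule for ties. For $z\in\mathbb{Z}^n$, define
\[
\psi_\lambda(z)=(w_\lambda^\top z,z_1,\ldots,z_n)\in\mathbb{R}^{n+1},
\]
and let $\prec$ denote the lexicographic order. The map $\psi_\lambda$ is linear and injective. For $z\neq0$, the set
\[
\Lambda(z)=\{\lambda\in\mathbb{R}:\psi_\lambda(z)\succ0\}
\]
is a half-line, the empty set, or $\mathbb{R}$, and its complement is $\Lambda(-z)$.

Let $x^S$ be the incidence vector of $S$. For $S\subseteq R\subseteq N$, we say that $S$ is \textit{$\lambda$-optimal in $R$} if it minimizes $\psi_\lambda(x^S)$ among the subsets of $R$ with label sum $g(S)$. Let $\calF(R)$ be the family of sets that are $\lambda$-optimal in $R$ for some $\lambda$, and let $\calF=\calF(N)$. Then $\calF$ contains an optimal solution of every feasible problem PKP$(\lambda,t)$.

\begin{prop}\label{prop:basic}
(i) If $S$ is $\lambda$-optimal in $R$ and $R'\subseteq R$, then $S\cap R'$ is $\lambda$-optimal in $R'$.
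(ii) The values of $\lambda$ for which a set $S\in\calF(R)$ is $\lambda$-optimal in $R$ form an interval. Different sets with the same label sum have disjoint intervals.
\end{prop}
\begin{proof}
If a better subset of $R'$ existed, substituting it for $S\cap R'$ would improve $S$. This proves (i). The set of values in (ii) is the intersection of the intervals $\Lambda(x^{S'}-x^S)$ over all other $S'\subseteq R$ with $g(S')=g(S)$. Disjointness follows from the injectivity of $\psi_\lambda$.
\end{proof}

\section{Number of optimal solutions of the parametric knapsack problem}\label{sec:count}

For $C\subseteq N$ and an integer $r\geq1$, define the \textit{ball}
\[
\calB(C,r)=\{S\in\calF:|S\sd C|\leq r\},
\]
where $\sd$ denotes symmetric difference. We first show that a ball has $W^{O(\log 2r)}$ members. This argument pays a factor polynomial in $W$ each time the radius is halved. We then prove an exchange property of optimal solutions. It lets us replace the radius by its square root at the cost of a factor $W^{O(\log\log W)}$, as long as the radius exceeds a fixed power of $\log W$. Only $O(\log\log W)$ such steps are needed.

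\subsection{Optimal solutions close to a given set}

Let $T(k)=(2W)^{2\log k+4}$. The following proof is the halving argument of \cite{gusfield1980}, applied to the positions where a solution differs from $C$.

\begin{prop}\label{prop:sparse}
For all $R,C\subseteq N$ and every integer $k\geq1$, at most $T(k)$ sets $S\in\calF(R)$ satisfy $|(S\sd C)\cap R|\leq k$.
\end{prop}
\begin{proof}
Let $\tau_i$ be the maximum, over $R$, $C$ and $t$, of the number of sets $S\in\calF(R)$ with $g(S)=t$ and $|(S\sd C)\cap R|\leq2^i$. Clearly $\tau_0\leq n+1\leq2W$.

Fix $R$, $C$ and $t$, and consider a set $S$ counted for $i+1$. There is $h\in N$ such that each of $R_1=R\cap\{1,\ldots,h\}$ and $R_2=R\setminus R_1$ contains at most $2^i$ elements of $S\sd C$. We fix $h$ and $t_1=g(S\cap R_1)$, for which there are at most $n(W+1)$ choices. By Proposition \ref{prop:basic}, there are at most $\tau_i$ candidates for $S\cap R_1$, and their intervals are pairwise disjoint. The same holds for $S\cap R_2$. Moreover, the intervals of $S\cap R_1$ and $S\cap R_2$ intersect.

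List the pairs of candidates with intersecting intervals by the position of the intersection. From one pair to the next, at least one candidate advances and neither moves back. So there are at most $2\tau_i$ pairs, and
\[
\tau_{i+1}\leq2n(W+1)\tau_i\leq(2W)^2\tau_i.
\]
Taking $i=\lceil\log k\rceil$ and summing over the at most $2W$ values of $t$ gives the bound $(2W)^{2i+2}\leq T(k)$.
\end{proof}

Next we count the small subsets of the differences $S\sd C$, using the sampling technique of \cite{clarkson1989}.

\begin{prop}\label{prop:shadow}
For integers $k,r\geq1$, at most $2(2r)^kT(k)$ sets $J$ with $|J|\leq k$ are contained in $S\sd C$ for some $S\in\calB(C,r)$.
\end{prop}
\begin{proof}
For each such $J$, choose a corresponding set $S_J$. Let $R$ contain each item independently with probability $p=1/(2r)$. The event $(S_J\sd C)\cap R=J$ has probability at least $p^k(1-p)^r\geq p^k/2$. When it occurs, $S_J\cap R$ is one of the sets counted in Proposition \ref{prop:sparse}, and this set determines $J$. Hence at most $T(k)$ of these events occur for any $R$. Taking expectations proves the bound.
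\end{proof}

\subsection{Exchanges with multiplicities}

A \textit{relation} is a nonzero vector $z\in\mathbb{Z}^n$ with $g^\top z=0$. A vector $z$ \textit{conforms} to $S$ if $z_j\leq0$ for $j\in S$ and $z_j\geq0$ for $j\notin S$. If $S$ is $\lambda$-optimal in $N$, then every conforming relation with entries in $\{0,\pm1\}$ satisfies $\psi_\lambda(z)\succ0$. This fails for larger entries, since an item can be added or removed only once.

\begin{exam}
Let $g=(1,2)$ and $w_\lambda=(1,3)$. The set $S=\{2\}$ is $\lambda$-optimal because no other set has label sum 2. The relation $z=(2,-1)$ conforms to $S$, but $w_\lambda^\top z=-1$.
\end{exam}

We show that a small set of items meets all short relations of this kind. We use the sunflower lemma of \cite{erdos1960}: among more than $r!(K-1)^r$ distinct sets of size $r$, there are $K$ sets whose pairwise intersections are all equal. Using this lemma to find disjoint sets with equal sums is an idea of \cite{erdos1992}. Exchange arguments based on other results of additive combinatorics have been applied to the BKP by \cite{chen2024}, among others. Let $\ell=\lceil\log 2W\rceil$.

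\begin{prop}\label{prop:exchange}
Let $S$ be $\lambda$-optimal in $N$, and let $K\geq2$ be an integer. There exists $E\subseteq N$ with $|E|\leq2K^4\ell^2$ such that $\psi_\lambda(z)\succ0$ for every relation $z$ that conforms to $S$, vanishes on $E$, and satisfies $\|z\|_1\leq K$.
\end{prop}
\begin{proof}
Call a relation $z$ \textit{improving} if it conforms to $S$, $\|z\|_1\leq K$, and $\psi_\lambda(z)\prec0$. Let $r=K\ell$ and $M=2r^2K=2K^3\ell^2$. We show that there are no $M$ improving relations with pairwise disjoint supports. The union of the supports of a maximal disjoint family then has at most $KM$ elements and can be taken as $E$.

Suppose that $z^1,\ldots,z^M$ are improving and have disjoint supports. Let $\mathbb{Z}_K$ denote the integers modulo $K$, and write
\[
z^i=\sum_{h\in\mathbb{Z}_K}y^{i,h},
\]
where each $y^{i,h}$ is zero or a signed unit vector that conforms to $S$ and is supported in the support of $z^i$. The same unit vector may occur several times. Define
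\[
\gamma^i=\left(g^\top y^{i,h}\bmod 2W\right)_{h\in\mathbb{Z}_K}\in(\mathbb{Z}_{2W})^K.
\]
The coordinates of $\gamma^i$ add up to zero in $\mathbb{Z}_{2W}$, because $g^\top z^i=0$.

The number of $r$-element subsets of $\{1,\ldots,M\}$ is
\[
\binom{M}{r}\geq\left(\frac{M}{r}\right)^r=2^rr^rK^r>(2W)^K\,r!\,(K-1)^r.
\]
Hence more than $r!(K-1)^r$ of these subsets $I$ have the same sum $\sum_{i\in I}\gamma^i$. Apply the sunflower lemma to them and delete the common intersection. We obtain nonempty, pairwise disjoint sets $I_h$, $h\in\mathbb{Z}_K$, and a vector $\Gamma$ such that $\sum_{i\in I_h}\gamma^i=\Gamma$ for every $h$. The coordinates of $\Gamma$ also add up to zero.

For each $s\in\mathbb{Z}_K$, let
\[
u^s=\sum_{h\in\mathbb{Z}_K}\ \sum_{i\in I_h}y^{i,h+s}.
\]
Each $z^i$ contributes at most one term to $u^s$, and the supports are disjoint. Thus $u^s$ has entries in $\{0,\pm1\}$ and conforms to $S$. Furthermore,
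\[
g^\top u^s\equiv\sum_{h\in\mathbb{Z}_K}\Gamma_{h+s}\equiv0\pmod{2W}.
\]
Since $|g^\top u^s|\leq W$, we have $g^\top u^s=0$. So $x^S+u^s$ is the incidence vector of a set with label sum $g(S)$, and the optimality of $S$ gives $\psi_\lambda(u^s)\succeq0$. On the other hand,
\[
\sum_{s\in\mathbb{Z}_K}\psi_\lambda(u^s)=\sum_{h\in\mathbb{Z}_K}\ \sum_{i\in I_h}\psi_\lambda(z^i)\prec0,
\]
which is a contradiction.
\end{proof}

For each $S\in\calF$, we fix a value $\lambda_S$ at which $S$ is optimal. We denote by $E_K(S)$ the set given by Proposition \ref{prop:exchange} for this value. Recall that a family $\calG$ \textit{shatters} a set $J$ if every subset of $J$ has the form $S\cap J$ with $S\in\calG$. Away from the sets $E_K(S)$, optimal solutions can shatter only small sets.

\begin{prop}\label{prop:vc}
Let $q,d,K$ be positive integers with $(q+1)^{d-1}\geq W$ and $K\geq qd$. Let $\calG\subseteq\calF$, and let $R\subseteq N$ be disjoint from $E_K(S)$ for all $S\in\calG$. Then $\calG$ shatters no subset of $R$ of size $2d$.
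\end{prop}
\begin{proof}
Suppose that $\calG$ shatters $J\subseteq R$ with $|J|=2d$. Split $J$ into sets $J_1$ and $J_2$ of size $d$. For $i=1,2$, there are $(q+1)^d\geq(q+1)W>qW+1$ vectors $x\in\{0,\ldots,q\}^n$ supported in $J_i$, and each satisfies $g^\top x\in\{0,\ldots,qW\}$. Two of them have the same value. Their difference is a relation $z^i$ supported in $J_i$, with $\|z^i\|_1\leq qd\leq K$.

Let $s_1,s_2\in\{-1,1\}$. Choose $S\in\calG$ such that $S\cap J$ is the set of negative coordinates of $s_1z^1+s_2z^2$. Both $s_1z^1$ and $s_2z^2$ conform to $S$ and vanish on $E_K(S)$. By Proposition \ref{prop:exchange},
\[
\lambda_S\in\Lambda(s_1z^1)\cap\Lambda(s_2z^2).
\]
Thus all four such intersections are nonempty. However, membership in each of $\Lambda(z^1)$ and $\Lambda(z^2)$ changes at most once as $\lambda$ increases. So at most three of the intersections are nonempty, a contradiction.
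\end{proof}

The multiplicities are what makes this bound useful. They allow $d=O(\log W/\log q)$, so the factor $(2r)^{2d}$ from Proposition \ref{prop:shadow} is polynomial in $W$ whenever $r$ is polynomial in $q$.

\subsection{Covering and enumerating the optimal solutions}

The next proof distinguishes well-separated sets by a random sample, as in \cite{dudley1978}. It also uses the lemma of \cite{pajor1985}: a family of $m$ distinct subsets of a finite set $R$ shatters at least $m$ subsets of $R$.

\begin{prop}\label{prop:cover}
Suppose that $\ell\geq32$, and let $q$ be an integer with $\ell\leq q\leq W$. Every ball of radius $q^{26}$ is covered by at most $2^{36\ell\log\ell}$ balls of radius $q^{13}$.
\end{prop}
\begin{proof}
Let $\calP$ be a maximal subfamily of $\calB(C,q^{26})$ in which any two members differ in more than $q^{13}$ items. The balls of radius $q^{13}$ around its members cover $\calB(C,q^{26})$, so it suffices to bound $|\calP|$. Proposition \ref{prop:sparse} gives the preliminary estimate
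\[
|\calP|\leq T(n)\leq2^{\ell(2\ell+2)}\leq2^{3\ell^2}.
\]

Let $d=\lceil\ell/\log q\rceil+1$ and $K=q^2$. Since $5\leq\log q\leq\ell$, we have $d\leq3\ell/\log q\leq\ell$. It follows that $qd\leq K$. We also have $(q+1)^{d-1}\geq2^\ell\geq W$ and $|E_K(S)|\leq2q^8\ell^2\leq2q^{10}$.

Let $R$ contain each item independently with probability $p=1/(8q^{10})$. Let $\calG$ consist of the sets $S\in\calP$ such that
\[
R\cap E_K(S)=\emptyset\qquad\text{and}\qquad S\cap R\neq S'\cap R\ \text{ for all }S'\in\calP\setminus\{S\}.
\]
For a given $S$, the first condition fails with probability at most $1/4$. As $q\geq\ell\geq32$, the second fails with probability at most
\[
|\calP|(1-p)^{q^{13}}\leq2^{3\ell^2}e^{-q^3/8}\leq2^{3\ell^2}e^{-4\ell^2}\leq1/4.
\]
We can therefore fix $R$ such that $|\calG|\geq|\calP|/2$.

The members of $\calG$ have distinct intersections with $R$. By Pajor's lemma, $\calG$ shatters at least $|\calG|$ sets $J\subseteq R$. Each such $J$ has fewer than $2d$ elements by Proposition \ref{prop:vc}. Moreover, some $S\in\calG$ satisfies $S\cap J=J\setminus C$, which means that $J\subseteq S\sd C$. Proposition \ref{prop:shadow} now yields
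\[
|\calP|\leq2|\calG|\leq4\,(2q^{26})^{2d}\,T(2d)\leq4\cdot2^{162\ell}\cdot2^{\ell(2\log\ell+6)}\leq2^{36\ell\log\ell}.
\]
Here we used $(2q^{26})^{2d}\leq q^{54d}\leq2^{162\ell}$ and $\log\ell\geq5$.
\end{proof}

Repeating this step gives the main result of the section.

\begin{thm}\label{thm:count}
$|\calF|\leq W^{O((\log\log W)^2)}$. In particular, for each attainable $t$, the optimal value of PKP$(\lambda,t)$ has at most this many linear pieces as a function of $\lambda$.
\end{thm}
\begin{proof}
By increasing $W$ to a constant if necessary, we may assume that $\ell\geq32$. Let $q_i=\ell^{2^i}$, and let $h\geq0$ be the smallest index with $q_h^{13}\geq n$. Then $h\leq\lceil\log\ell\rceil$ and $\calF=\calB(\emptyset,q_h^{13})$. For $i<h$, we have $\ell\leq q_i\leq W$ and $q_{i+1}^{13}=q_i^{26}$. Applying Proposition \ref{prop:cover} with $q=q_{h-1},\ldots,q_0$ in turn covers $\calF$ by at most $2^{36h\ell\log\ell}$ balls of radius $\ell^{13}$. By Proposition \ref{prop:sparse},
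\[
|\calF|\leq2^{36h\ell\log\ell}\,T(\ell^{13})=2^{O(\ell\log^2\ell)}=W^{O((\log\log W)^2)}.
\]
The optimal value of PKP$(\lambda,t)$ is the minimum of the affine functions $w_\lambda(S)$ over $S\in\calF$ with $g(S)=t$. Each of them contributes at most one piece.
\end{proof}

Random sampling and the sunflower lemma occur only in the analysis. The solutions themselves are found by dynamic programming.

\begin{prop}\label{prop:dp}
A list of sets that contains an optimal solution of every feasible problem PKP$(\lambda,t)$ can be computed in time $W^{O((\log\log W)^2)}$.
\end{prop}
\begin{proof}
Let $f_{i,t}(\lambda)=\min\{w_\lambda(S):S\subseteq\{1,\ldots,i\},\ g(S)=t\}$, where the minimum over an empty collection is $\infty$. Then $f_{0,0}=0$ and
\[
f_{i,t}(\lambda)=\min\{f_{i-1,t}(\lambda),\ f_{i-1,t-g_i}(\lambda)+a_i+\lambda v_i\}.
\]
We store each finite function as the sorted list of its maximal linear pieces, with a set that attains each piece. One step of the recursion merges two such lists. There are $O(nW)$ steps, and Theorem \ref{thm:count}, applied to the first $i$ items, bounds the length of every list. We return the sets stored for $i=n$.
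\end{proof}

\section{Approximation scheme for the CKP based on the parametric reformulation}\label{sec:scheme}

Rounding all profits and applying Proposition \ref{prop:dp} would give a running time that is slightly superpolynomial in $n$. To avoid this, we separate large and small profits, as \cite{ibarra1975} and \cite{lawler1979} do for the BKP. The additional difficulty is that both kinds of items must be handled for all $\lambda>0$ at once. Throughout, we assume that the items have been sorted by $a_j/c_j$, by $v_j/c_j$, and by $v_j$. This takes $O(n\log n)$ time.

\subsection{Items with small profits}

For a fixed $\lambda$, one would select small items greedily by their ratio of weight to profit. The order of these ratios can change $\Theta(n^2)$ times as $\lambda$ varies. We show that an approximately greedy set needs only a linear number of changes.

\begin{prop}\label{prop:small}
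Let $U\subseteq N$, let $\mu\geq\max_{j\in U}c_j$, let $0<P\leq c(U)$, and let $k\geq1$ be an integer. In $O(nk^2)$ time, one can partition $(0,\infty)$ into $O(nk)$ intervals and assign to each a set $D\subseteq U$ with $c(D)\geq P-\mu$, such that for every $\lambda$ in the interval,
\begin{equation}\label{eq:small}
w_\lambda(D)\leq w_\lambda(S)\quad\text{for all }S\subseteq U\text{ with }c(S)\geq(1+1/k)(P+\mu).
\end{equation}
Each $D$ is reported through $a(D)$, $v(D)$ and $c(D)$, and its items can be listed in $O(nk)$ time.
\end{prop}
\begin{proof}
Let $\alpha_j=a_j/c_j$, $\beta_j=v_j/c_j$, and $m=k|U|$. Arrange the numbers $k\alpha_j/i$, for $j\in U$ and $1\leq i\leq k$, as $A_1\leq\cdots\leq A_m$. Arrange the numbers $k\beta_j/i$ as $B_1\geq\cdots\geq B_m$. Each list is obtained by merging $k$ sorted lists, and each item owns $k$ entries of each list. Put $A_0=B_{m+1}=0$ and $A_{m+1}=B_0=\infty$.

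A \textit{state} is a pair $(p,q)$ with $0\leq p,q\leq m$. In this state, let $x_j$ be the number of entries of item $j$ among $A_{p+1},\ldots,A_m$, and let $y_j$ be the number among $B_1,\ldots,B_q$. Define
\[
D=\{j\in U:x_j+y_j<k\}.
\]
This set is empty if $p=0$ or $q=m$, and it equals $U$ in state $(m,0)$. Increasing $p$ by one can only add an item, and increasing $q$ by one can only remove an item.

We walk through the states, starting from $(0,0)$. If $c(D)\geq P$, we increase $q$ by one. If $c(D)<P$ and $p<m$, we increase $p$ by one. Otherwise we stop. There are at most $2m$ steps, and each updates the three sums of $D$ in constant time. We have $c(D)<P+\mu$ throughout, and $c(D)\geq P-\mu$ whenever $q\geq1$.

To each $\lambda>0$, we assign the last state of the walk with $A_p\leq\lambda B_q$. Along the walk, $A_p$ does not decrease and $B_q$ does not increase. So this assignment gives at most $2m+1$ intervals, which are produced from left to right.

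Fix $\lambda$ and its state $(p,q)$. If $q=0$, the next state cannot be $(p+1,0)$ because $B_0=\infty$. Nor does the walk stop at $(m,0)$, because $c(U)\geq P$. Hence $c(D)\geq P$ if $q=0$, and $c(D)\geq P-\mu$ in all cases.

Next, we have $\lambda B_{q+1}\leq A_{p+1}$. Indeed, if the walk stops at $(p,q)$, then $A_{p+1}=\infty$. If it moves to $(p+1,q)$, then $A_{p+1}>\lambda B_q\geq\lambda B_{q+1}$. If it moves to $(p,q+1)$, then $A_{p+1}\geq A_p>\lambda B_{q+1}$. Consequently, the finite number $\theta=\max\{A_p,\lambda B_{q+1}\}$ satisfies
\[
A_p\leq\theta\leq A_{p+1},\qquad\lambda B_{q+1}\leq\theta\leq\lambda B_q.
\]
Thus the $x_j$ largest of the numbers $k\alpha_j/i$ are at least $\theta$, and the others are at most $\theta$. The same holds for $y_j$ and the numbers $\lambda k\beta_j/i$. This gives
\[
k(\alpha_j+\lambda\beta_j)\geq(x_j+y_j)\theta\quad(j\in U),\qquad
k(\alpha_j+\lambda\beta_j)\leq(x_j+y_j+2)\theta\quad(j\in D),
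\]
where the second inequality uses $x_j,y_j<k$. So the ratio of weight to profit is at least $\theta$ on $U\setminus D$ and at most $(1+1/k)\theta$ on $D$. For $S$ as in \eqref{eq:small}, we conclude that
\[
w_\lambda(S)-w_\lambda(D)\geq\theta\,c(S\setminus D)-(1+1/k)\theta\,c(D\setminus S)\geq\theta\big(c(S)-(1+1/k)c(D)\big)\geq0.\qedhere
\]
\end{proof}

The case $k=1$ already gives an estimate of $\zopt$, which we need to decide which profits are small.

\begin{prop}\label{prop:estimate}
A number $Z$ with $Z/12\leq\zopt\leq Z$ can be found in $O(n\log n)$ time.
\end{prop}
\begin{proof}
Let $\mu=\max_jc_j$. Apply Proposition \ref{prop:small} with $U=N$ and $k=1$ to each $P\in\{2\mu,4\mu,8\mu,\ldots\}$ with $P\leq c(N)$. There are at most $\log n$ such values. Let $z$ be the largest number among $\mu$ and the profits of the feasible sets obtained. Clearly $z\leq\zopt$. We show that $Z=12z$ has the required property.

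If $\zopt<6\mu$, then $z>\zopt/6$. Otherwise, take the largest listed $P$ with $3P\leq\zopt$, so that $P>\zopt/6$. An optimal solution $S^\star$ satisfies $c(S^\star)\geq3P\geq2(P+\mu)$. Let $\lambda^\star$ be given by Proposition \ref{prop:tangent}. By \eqref{eq:small}, the set $D$ assigned to $\lambda^\star$ is feasible. Its profit is at least $P-\mu\geq P/2>\zopt/12$.
\end{proof}

\subsection{Items with large profits}

A feasible solution contains few large items. Among the large items with the same rounded profit, it therefore suffices to keep a few lightest ones for each $\lambda$. This is the problem of computing the lowest levels in an arrangement of lines, which was solved optimally by \cite{everett1993}. We include a proof of a weaker bound that needs no general position assumption.

\begin{prop}\label{prop:levels}
Given $m\geq k$ items sorted by $v_j$, one can partition $(0,\infty)$ into $O(mk)$ intervals of positive length in $O(mk^2)$ time, and find for each interval $k$ items that are lightest throughout it.
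\end{prop}
\begin{proof}
Insert the items in nonincreasing order of $v_j$. For $i=1,\ldots,k$, maintain the $i$th smallest weight $h_i(\lambda)$ among the inserted items, with $h_i=\infty$ while there are fewer than $i$ items. Store $h_i$ as a list of linear pieces, each marked with the item of rank $i$. Ties are resolved in favor of earlier items.

When item $j$ is inserted, every finite $h_i$ is continuous and has slopes at least $v_j$. So $a_j+\lambda v_j<h_i(\lambda)$ holds exactly on an interval $(\lambda_i,\infty)$, where $0\leq\lambda_k\leq\cdots\leq\lambda_1\leq\lambda_0=\infty$. The new $h_i$ equals the old $h_i$ up to $\lambda_i$, the weight of $j$ between $\lambda_i$ and $\lambda_{i-1}$, and the old $h_{i-1}$ after $\lambda_{i-1}$. We find $\lambda_i$ by scanning $h_i$ from the right.

An insertion creates at most $2k$ pieces. Every piece that a scan passes completely moves to the next level or is discarded. Thus there are $O(mk)$ pieces in total, and each is passed at most $k$ times. Merging the $k$ final lists gives the intervals. The marked items are lightest in the interior of each interval, and also at its endpoints by continuity.
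\end{proof}

\subsection{The approximation scheme}

Algorithm \ref{alg:scheme} combines these procedures. It cuts the parameter range into $O(n/\epsilon^2)$ intervals and solves, for each of them, a parametric knapsack problem whose size depends only on $\epsilon$.

\begin{algorithm}[ht]
\caption{Approximation scheme for the CKP}\label{alg:scheme}
\small
\begin{algorithmic}[1]
\State Compute $Z$ by Proposition \ref{prop:estimate}, and set $k\gets\lceil60/\epsilon\rceil$, $\mu\gets Z/k$, $U\gets\{j\in N:c_j\leq\mu\}$ ;
\State Apply Proposition \ref{prop:small} to each $P\in\{\mu,2\mu,\ldots,k\mu\}$ with $P\leq c(U)$ ;
\State Set $g_j\gets\lfloor k^2c_j/Z\rfloor$ for $j\notin U$, and group these items into classes of equal label ;
\State Apply Proposition \ref{prop:levels} to each class with more than $k$ items, and keep the other classes entirely ;
\State Cut $(0,\infty)$ at all interval endpoints obtained in lines 2 and 4 ;
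\For{each resulting open interval $I$}
\State $N_I\gets$ the items outside $U$ that are kept on $I$ ;
\State $\calH_I\gets$ the list of Proposition \ref{prop:dp} for the items $N_I$ ;
\State $\calD_I\gets$ the empty set and the sets assigned to $I$ in line 2 ;
\State Test the feasibility of $H\cup D$ for all $H\in\calH_I$ and $D\in\calD_I$ ;
\EndFor
\State \Return the most profitable feasible set found ;
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $0<\epsilon\leq1/4$, Algorithm \ref{alg:scheme} returns a feasible solution for the CKP with profit at least $(1-\epsilon)\zopt$ in time
\[
O(n\log n)+n\cdot(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}.
\]
\end{thm}
\begin{proof}
Let $S^\star$ be an optimal solution, and let $\lambda^\star$ be given by Proposition \ref{prop:tangent}. Choose an interval $I$ whose closure contains $\lambda^\star$. By continuity, the guarantees of Propositions \ref{prop:small} and \ref{prop:levels} for $I$ hold at $\lambda^\star$. Write $H^\star=S^\star\setminus U$ and $D^\star=S^\star\cap U$.

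Since $c(H^\star)\leq Z$, the set $H^\star$ has fewer than $k$ items. In each class, replace the items of $H^\star$ by equally many lightest items at $\lambda^\star$, chosen from $N_I$. This preserves the label sum and does not increase the weight. So $\calH_I$ contains a set $H$ with $g(H)=g(H^\star)$ and $w_{\lambda^\star}(H)\leq w_{\lambda^\star}(H^\star)$. Its profit satisfies
\[
c(H)\geq\frac{Z}{k^2}\,g(H^\star)\geq c(H^\star)-\frac{Z}{k^2}\,|H^\star|\geq c(H^\star)-\mu.
\]

If $c(D^\star)<3\mu$, let $D=\emptyset$. Otherwise, let $P$ be the largest multiple of $\mu$ with $P\leq c(D^\star)-2\mu$. This value is used in line 2, and we let $D\in\calD_I$ be the corresponding set. As $P+\mu\leq Z$, we have
\[
(1+1/k)(P+\mu)\leq P+2\mu\leq c(D^\star),
\]
so \eqref{eq:small} applies to $D^\star$. In both cases, $w_{\lambda^\star}(D)\leq w_{\lambda^\star}(D^\star)$ and $c(D)\geq c(D^\star)-4\mu$.

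The sets $H$ and $D$ are disjoint, and $w_{\lambda^\star}(H\cup D)\leq w_{\lambda^\star}(S^\star)$. Hence $H\cup D$ is feasible by Proposition \ref{prop:tangent}, and
\[
c(H\cup D)\geq\zopt-5Z/k\geq(1-60/k)\zopt\geq(1-\epsilon)\zopt.
\]

It remains to bound the running time. The labels lie in $\{k,\ldots,k^2\}$, so each is found with $O(\log k)$ comparisons. Line 5 merges $O(k^2)$ sorted lists with $O(nk^2)$ endpoints in total. Thus lines 1--5 take $O(n\log n)+nk^{O(1)}$ time. For each of the $O(nk^2)$ intervals, we have $|N_I|\leq k^3$, $g(N_I)\leq k^5$, and $|\calD_I|\leq k+1$. The feasibility tests need only the stored sums of the sets $D$. By Proposition \ref{prop:dp} with $W=k^5$, one iteration takes $k^{O((\log\log k)^2)}$ time. The items of the returned set are listed once, in $O(nk)$ time.
\end{proof}

Every number in the algorithm can be expressed by a constant number of arithmetic operations on subset sums of the input and on integers bounded by a polynomial in $n$ and $k$. For rational input, the bit complexity is therefore larger only by a factor polynomial in the input length and $\log(1/\epsilon)$.

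For integer profits, a sufficiently small $\epsilon$ gives an optimal solution.

\begin{thm}\label{thm:exact}
If the profits are integers, the CKP can be solved exactly in time $O(n\log n)+n\cdot z^{O((\log\log z)^2)}$, where $z=\max\{\zopt,4\}$.
\end{thm}
\begin{proof}
Compute $Z$ by Proposition \ref{prop:estimate}, and apply Theorem \ref{thm:main} with $\epsilon=1/(Z+4)$. Then $1/\epsilon=O(z)$, and the loss in profit is an integer that is at most $\epsilon\zopt<1$.
\end{proof}

\subsection{Optimality of the dependence on the number of items}

Finally, we show that the term $n\log n$ is necessary for every ratio above that of \cite{kim2024}. We use the theorem of \cite{benor1983}: an algebraic computation tree that decides membership in a subset of $\mathbb{R}^n$ with $M$ connected components has depth $\Omega(\log M)-O(n)$. For fixed $n$ and $\epsilon$, Algorithm \ref{alg:scheme} can be written as such a tree.

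\begin{thm}\label{thm:lower}
An algebraic computation tree that returns a feasible solution with profit greater than $\zopt/2$ for every CKP instance with $n$ items has depth $\Omega(n\log n)$. This holds even if all profits are equal to 1.
\end{thm}
\begin{proof}
Given $y\in(1,2)^n$, let $b=6$, $c_j=1$, $a_j=3-y_j$, and $v_j=2y_j^2$. Every single item is feasible. A pair $\{i,j\}$ is feasible if and only if
\[
\sqrt{2y_i^2+2y_j^2}\leq y_i+y_j,
\]
that is, if and only if $y_i=y_j$. Subsets of feasible sets are feasible. Hence $\zopt=1$ if the coordinates of $y$ are distinct, and $\zopt\geq2$ otherwise. The tree therefore returns a single item exactly when the coordinates are distinct. With $O(n)$ additional operations, it decides membership in the set of points of $(1,2)^n$ with distinct coordinates. This set has $n!$ connected components, and Ben-Or's theorem gives the bound.
\end{proof}

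\section{Conclusion}\label{sec:con}

We have shown that the CKP can be approximated within any fixed ratio below 1 in $O(n\log n)$ time without violating the chance constraint. For ratios above 1/2, this is optimal in the algebraic computation tree model. The exponent of $1/\epsilon$ is $O((\log\log(1/\epsilon))^2)$, in place of the exponent $O(\log(1/\epsilon))$ that the shortest path bound would give. The square root enters the scheme only through Proposition \ref{prop:tangent} and the feasibility test. Taking $\lambda^\star$ to be a supergradient when $v(S^\star)>0$ extends Theorem \ref{thm:main} to constraints $a(S)+f(v(S))\leq b$, where $f$ is concave and strictly increasing with $f(0)=0$, provided that the constraint can be tested in constant time from $a(S)$ and $v(S)$.

The scheme is not fully polynomial, and we do not claim that the exponent in Theorem \ref{thm:count} is best possible. A natural next step is to decide whether it can be reduced to $O(\log\log W)$. Our results are theoretical and the constants have not been optimized. Since the dynamic program spends time only on the linear pieces that actually occur, a computational study would also be of interest.

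\end{document}
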